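# Near-Minimax Testing of Time-Warping Separability in the Latent Deformation Model

Claude

*Autonomous unpublished manuscript*

## 1 Setup and Motivation

In the latent deformation model (LDM) of Carroll and Müller (2023), the $p\ge2$ curves recorded on subject $i$ are

$$X_{ij}(t)=A_{ij}\,(\lambda\circ G_{ij})(t),\qquad G_{ij}=\Psi_j\circ H_i,\qquad t\in\mathcal T=[0,1]. \tag{1}$$

Here $\lambda$ is a latent curve, the $A_{ij}>0$ are random amplitudes, and all warps lie in the set $\mathcal W$ of increasing homeomorphisms of $\mathcal T$. The factorization of $G_{ij}$ into a fixed component deformation and a random subject clock is called *time-warping separability*. It is what allows estimated clocks to be averaged over components. The tempo estimators of Carroll and Müller (2023) use this average, and the Fréchet mean estimator of Carroll (2026) is built from them. We ask how well separability can be checked from noisy data.

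Write $X_i=(X_{i1},\dots,X_{ip})$, and let $a\cdot x$ denote the componentwise product. Our null hypothesis is that, for some fixed curve $\gamma:\mathcal T\to\mathbb R^p$,

$$X_i=A_i\cdot\gamma\circ H_i\quad\text{almost surely, with }A_i\in(0,\infty)^p,\ H_i\in\mathcal W. \tag{2}$$

Model (1) satisfies (2) with the tempos $\gamma_j=\lambda\circ\Psi_j$. Conversely, suppose $X_{ij}=A_{ij}\lambda\circ G_{ij}$ with unrestricted warps, where $\lambda\in C^2$ has finitely many critical points, all nondegenerate. If two realizations satisfy $X=a\cdot\tilde X\circ h$, then comparing maxima gives $\lambda\circ G_j=\lambda\circ\tilde G_j\circ h$. Since $\lambda\circ g=\lambda$ forces $g=\mathrm{id}$ (Carroll, 2026, Lemma 1), we get $G_j=\tilde G_j\circ h$ for all $j$. Within this family, (2) is therefore exactly separability. The usual standardizations of $\Psi_j$ and $H_i$ only reparametrize time and play no role here.

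Fix an integer $\beta\ge2$ and a constant $M\ge2$. The curves $X_1,\dots,X_n$ are i.i.d. with values in the class $\mathcal X(M)$ defined by (X1) and (X2), and they are observed according to (S).

(X1) The curve $x$ belongs to $C^\beta(\mathcal T;\mathbb R^p)$, and $\|x\|_{C^\beta}=\max_{0\le q\le\beta}\|x^{(q)}\|_\infty\le M$.

(X2) For all $v\in L^2(\mathcal T)$ and $z\in\mathbb R^p$, $\ \|vx'+z\cdot x\|_2\ge M^{-1}(\|v\|_2+|z|)$.

(S) We observe $Y_{is}=X_i(s/m)+\varepsilon_{is}$ for $s=1,\dots,m$. The error vectors are centered and independent of each other and of the curves. Their coordinates are sub-Gaussian with parameter $\sigma$.

Assumption (X2) says that a small change of clock cannot be undone by changing the amplitudes. It implies $|x'|\ge1/M$ and $\|x_j\|_\infty\ge1/M$. It holds for some $M$ whenever $x'$ never vanishes and each component has an interior peak or valley at nonzero height. Indeed, if $vx'+z\cdot x=0$, then $v$ is continuous, and evaluating component $j$ at its turning point gives $z_j=0$. Hence $z\mapsto\min_v\|vx'+z\cdot x\|_2$ is a norm, and (X2) follows. Up to a change of $M$, the condition survives bounded rescalings and warps with slopes bounded above and below. It thus covers a positive latent curve with an interior peak, provided the tempos do not all turn at the same time.

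Arribas-Gil and López-Pintado (2026) propose a graphical diagnostic for separability, but we know of no test with error guarantees. Separability of covariances can be tested (Aston et al., 2017). Two curves can be tested for equality up to a parametric deformation (Härdle and Marron, 1990), with minimax rates in the case of shifts (Collier, 2012). For distributions, del Barrio et al. (2019) assess a deformation model through a vanishing Wasserstein variation. The difficulty in (2) is that every subject brings a new infinite-dimensional nuisance parameter, and the errors made in estimating these do not average out.

We measure departures from (2) by the square root of an $L^2$ Fréchet variance. Under (X1), (X2), and (S), we show that the smallest detectable departure has order

$$n^{-1/2}+(nm^2)^{-\beta/(4\beta+1)}+m^{-\beta^2/(2\beta+1)}, \tag{3}$$

up to a power of $\log m$ in the last term. The upper bound holds for all $n$ and all large $m$. The lower bound holds for Gaussian errors, $M$ large enough, and $n$ at most a power of $m$. It uses only curves of the form $\lambda\circ G_{ij}$.

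A single curve can be smoothed only to within $m^{-\beta/(2\beta+1)}$. By pooling subjects, a test can resolve the $\beta$th power of this error, but not substantially more. For the twice differentiable curves of Carroll (2026), the rate (3) is $n^{-1/2}+m^{-4/5}$, so about $n^{5/8}$ observations per curve give the parametric rate.

Section 2 constructs the test. Section 3 outlines the argument and states the results, and Section 4 proves them.

## 2 The Separability Test

For continuous curves $x,\gamma$ and $L\ge1$, let

$$d_L(x,\gamma)=\min\big\{\|x-a\cdot\gamma\circ h\|_2:\ a\in[1/L,L]^p,\ h\in\mathcal W,\ h\text{ and }h^{-1}\ L\text{-Lipschitz}\big\}.$$

The minimum is attained by the Arzelà–Ascoli theorem. Let $B$ be the constant of Lemma 1 below, and fix $L\ge4B^2$. The Fréchet variance of the law of $X_1$ is

$$V=\inf_{\gamma\in C(\mathcal T;\mathbb R^p)}E\,d_L^2(X_1,\gamma).$$

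This is the mean integrated squared error of the best separable fit. Composing two alignments gives, for every $L\ge1$,

$$d_{L^2}(x,y)\le d_L(x,\gamma)+L^3d_L(y,\gamma). \tag{4}$$

Using (4) for the first inequality, and $X_2$ as a template for the second,

$$(4L^6)^{-1}E\,d_{L^2}^2(X_1,X_2)\le V\le E\,d_L^2(X_1,X_2). \tag{5}$$

Together with Lemma 1, this shows that $V=0$ if and only if (2) holds.

Fix a level $\alpha\in(0,1/3)$. Constants denoted by $C$ or $c$, with or without subscripts, depend only on $\beta,p,M,\sigma,L,\alpha$. Discard subjects if necessary so that $n\le m^{2\beta}$, and set

$$\tau=C_1\Big(\frac{\log m}{m}\Big)^{\beta/(2\beta+1)},\qquad b=\max\big\{n^{-1/(2\beta)},\,(nm^2)^{-1/(4\beta+1)},\,\tau\big\},\qquad\rho=b^\beta.$$

We use an inner product that gives some weight to the endpoints:

$$\langle f,g\rangle_b=\int_0^1\langle f,g\rangle\,dt+b\langle f(0),g(0)\rangle+b\langle f(1),g(1)\rangle.$$

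Split the design into $3\beta-2$ interleaved subgrids. One is used for pilot estimates. The others are labeled $(l,q)$, with $l=1,2,3$ and $q=1,\dots,\beta-1$. To *smooth at scale $u$* means to fit a polynomial of degree $\beta-1$ by least squares on each of $\lceil1/u\rceil$ equal cells. Let $\tilde X_i$ be the pilot smoother at scale $(\log m/m)^{1/(2\beta+1)}$, and let $\hat X_i^{(l,q)}$ be the smoother at scale $b$ from subgrid $(l,q)$.

**Step 1. (Registration)** Find $\mu\in\mathcal X(M)$, amplitudes $a_i\in[1/B,B]^p$, and warps $h_i\in\mathcal W$ with $\|h_i\|_{C^\beta}\le B$ and $h_i'\ge1/B$, such that

$$\|a_i\cdot\tilde X_i\circ h_i-\mu\|_\infty\le B\tau,\qquad i=1,\dots,n.$$

If there are none, reject. Otherwise put

$$W_i=a_i\cdot X_i\circ h_i,\qquad \hat W_i^{(l,q)}=a_i\cdot\hat X_i^{(l,q)}\circ h_i.$$

The candidate templates form the set $\Gamma$ of curves $\gamma$ on $\mathbb R$ with $\|\gamma\|_{C^\beta(\mathbb R)}\le C_2$ and $\sup_{\mathcal T}|\gamma-\mu|\le2B\tau$. The constant $C_2$ is large enough that $\mu$ and every possible $W_i$ extend to $\mathbb R$ with norm at most $C_2$.

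**Step 2. (Residuals)** Mollify $\mu$ to obtain $\mu_0$ with $\|\mu_0-\mu\|_{C^1}\le c_0$ and $\|\mu_0\|_{C^{\beta+1}}\le C$, where $c_0$ is a small constant. Call a bounded function $f$ *normal* if

$$\langle\mu_0'(t),f(t)\rangle=0\ \text{ for all }t\in\mathcal T,\qquad\int_0^1\mu_0\cdot f\,dt=0\in\mathbb R^p.$$

For $\gamma\in\Gamma$ and $W$ close to $\gamma$, there is a unique small $\theta=(v,z)$ for which

$$R(W,\theta)=(1+z)\cdot W-\gamma\circ(\mathrm{id}-v)$$

is normal. Define the residual $F_\gamma(W)$ to be $R(W,\theta)$ on $(0,1)$ and $(1+z)\cdot W-\gamma$ at $0$ and $1$. Lemma 2 justifies this definition and expands $F_\gamma$ in $k$-linear maps $P_{\gamma,k}$. We estimate $F_\gamma(W_i)$ three times, using independent data in every argument:

$$\hat F^{(l)}_{i\gamma}=\sum_{k=1}^{\beta-1}P_{\gamma,k}\big(\hat W_i^{(l,1)}-\gamma,\dots,\hat W_i^{(l,k)}-\gamma\big),\qquad l=1,2,3. \tag{6}$$

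**Step 3. (Template)** Choose $\hat\gamma\in\Gamma$ to minimize $\|n^{-1}\sum_i\hat F^{(1)}_{i\gamma}\|_b$ to within $\rho$.

**Step 4. (Decision)** Reject if

$$T=\frac1n\sum_{i=1}^n\big\langle\hat F^{(2)}_{i\hat\gamma},\hat F^{(3)}_{i\hat\gamma}\big\rangle_b>C_3\,\rho^2.$$

All choices are taken to be measurable. This can be arranged by doubling the tolerances and searching over countable dense sets.

## 3 Results

*Main idea.* Carroll (2026) observed that an error in a warp need not pass at full size into the quantity of interest. Under (2), errors in the clock and the amplitudes move a curve along the orbit of $\gamma$, on which the residual vanishes. They enter our statistic only through the remainder of the expansion (6), which has order $\tau^\beta$. The template must be found to the same accuracy. This is possible because, under (2), a small *average* residual forces every residual to be small.

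The lower bound runs in the opposite direction. A tempo can carry a ripple whose wavelength is shorter than the uncertainty in a subject's clock. Reversing the sign of the ripple can then be confused with shifting the clock by half a wavelength. A population containing both signs is not separable, yet it produces almost the same data as a population containing one.

Bias reduction by Taylor expansion with independent subsamples follows Nemirovski (2000) and Robins et al. (2008). The second term of (3) comes from Ingster's random-sign argument (Ingster and Suslina, 2003). The ripple construction uses moment matching as in Lepski et al. (1999) and Cai and Low (2011). Oscillating curves hidden by noise also appear in Genovese et al. (2012).

The first lemma is a vector-valued counterpart of the stability lemma of Carroll (2026).

**Lemma 1** (Stability)**.** *There is a constant $B\ge1$, depending only on $\beta,p,M$, with the following properties for $x,y\in\mathcal X(M)$, $a\in(0,\infty)^p$, and $g\in\mathcal W$.*

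*(i) If $x=a\cdot y\circ g$, then $a\in[1/B,B]^p$, $\|g\|_{C^\beta}\le B$, and $g'\ge1/B$.*

*(ii) In general, $|a-1|+\|g-\mathrm{id}\|_\infty\le B\,\|a\cdot y\circ g-y\|_\infty$, where $1$ denotes the vector of ones.*

Call a $k$-linear map *elementary* if it sends $(f_1,\dots,f_k)$ to

$$t\mapsto g_0(t)\prod_{q\in S_0}f_{q,j_q}(t)\ \prod_{r=1}^{\nu}\int_0^1g_r(u)\prod_{q\in S_r}f_{q,j_q}(u)\,du. \tag{7}$$

Here $S_0,\dots,S_\nu$ partition $\{1,\dots,k\}$, only $S_0$ may be empty, $f_{q,j}$ is the $j$th coordinate of $f_q$, and $\|g_r\|_\infty\le C$.

**Lemma 2** (The residual map)**.** *Suppose $\tau$ is sufficiently small and $\|W_i-\mu\|_\infty\le2B\tau$ for all $i$. Then the following hold for every $\gamma\in\Gamma$.*

*(i) The residuals are well defined. There are $k$-linear maps $P_{\gamma,k}$, determined by $\gamma$ and $\mu_0$, such that with $w_i=W_i-\gamma$,*

$$\Big\|F_\gamma(W_i)-\sum_{k=1}^{\beta-1}P_{\gamma,k}(w_i,\dots,w_i)\Big\|_\infty\le C\tau^\beta.$$

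*Each coordinate of $P_{\gamma,k}$ is a sum of at most $C$ elementary maps.*

*(ii) For each $i$, $\ d_{2B}(X_i,\gamma)\le C\|F_\gamma(W_i)\|_b$.*

*(iii) If $X_1,\dots,X_n$ satisfy (2), then all residuals vanish for some element of $\Gamma$, and*

$$\max_i\|F_\gamma(W_i)\|_b\le C\Big\|\frac1n\sum_{i=1}^nF_\gamma(W_i)\Big\|_b+C\tau^\beta.$$

**Theorem 1** (Level and power)**.** *Assume (X1), (X2), and (S). The constants in Steps 1–4 can be chosen so that the following hold for all $n\ge2$ and all $m$ larger than a constant. Under (2), the test rejects with probability at most $\alpha$. It rejects with probability at least $1-\alpha$ whenever*

$$V^{1/2}\ge C\Big\{n^{-1/2}+(nm^2)^{-\beta/(4\beta+1)}+\Big(\frac{\log m}{m}\Big)^{\beta^2/(2\beta+1)}\Big\}.$$

The alternatives in Theorem 1 need not share a latent curve. The next result shows that assuming they do would not improve the rate.

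**Theorem 2** (Lower bound)**.** *Let the errors be $N(0,\sigma^2I_p)$ with $\sigma>0$. Let $\lambda$ and $\Psi_1,\dots,\Psi_p$ be infinitely differentiable, suppose $\lambda$ is constant on no interval, and suppose $\gamma^0=(\lambda\circ\Psi_j)_{j\le p}$ lies in $\mathcal X(M/2)$. For each $\kappa>0$ there are $c>0$ and $m_0$, which may also depend on $\gamma^0$ and $\kappa$, with the following property.*

*If $m\ge m_0$ and $2\le n\le m^\kappa$, there are two laws on $\mathcal X(M)$, both concentrated on curves $(\lambda\circ G_j)_{j\le p}$, such that the first is separable, the second has*

$$V^{1/2}\ge c\big\{n^{-1/2}+(nm^2)^{-\beta/(4\beta+1)}+m^{-\beta^2/(2\beta+1)}(\log m)^{-\beta}\big\},$$

*and the two error probabilities of every test between them add up to at least $1-\alpha$.*

Such a $\gamma^0$ exists for large $M$. For example, take $\lambda(t)=1-(t-1/2)^2$ and smooth diffeomorphisms $\Psi_j$ with $\Psi_1^{-1}(1/2)\ne\Psi_2^{-1}(1/2)$.

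Let $\rho^*$ be the infimum of those $r$ for which some test of level $\alpha$ has power at least $1-\alpha$ against all laws on $\mathcal X(M)$ with $V\ge r^2$. Put

$$\kappa_1=\frac{4\beta}{2\beta+1},\qquad\kappa_2=\frac{4\beta^2-3\beta-2}{2\beta+1}.$$

**Corollary 1** (Sampling regimes)**.** *Under the assumptions of Theorem 2, let $m\to\infty$ with $2\le n\le m^\kappa$. Up to powers of $\log m$,*

$$\rho^*\asymp\begin{cases}n^{-1/2},&n\le m^{\kappa_1},\\[2pt] (nm^2)^{-\beta/(4\beta+1)},&m^{\kappa_1}\le n\le m^{\kappa_2},\\[2pt] m^{-\beta^2/(2\beta+1)},&n\ge m^{\kappa_2}.\end{cases}$$

*No logarithm is needed if $\kappa<\kappa_2$. The rate $\rho^*=\mathcal O(n^{-1/2})$ requires $m\gtrsim n^{(2\beta+1)/(4\beta)}$. This condition is also sufficient when $\beta\ge3$, and $m\gtrsim n^{5/8}\log n$ is sufficient when $\beta=2$.*

For $\beta=2$ both thresholds equal $8/5$, and the middle regime disappears. In the last regime, increasing $n$ to any higher power of $m$ gains at most logarithmic factors.

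Three limitations remain. We do not determine the power of the logarithm in the last regime. The test needs $\beta$ and bounds on $M$ and $\sigma$, and we have not optimized its constants or its computational cost. Finally, (X2) excludes tempos that all turn at the same instant, and we make no claim about that case.

## 4 Proofs

*Proof of Lemma 1.* For (i), comparing maxima gives $a_j\in[M^{-2},M^2]$. Fix $t$, and let $e$ be the unit vector along $y'(g(t))$. Near $g(t)$, the function $\langle e,y\rangle$ has derivative at least $1/(2M)$. Near $t$, the warp $g$ is the inverse of this function composed with $\langle e,x/a\rangle$. Thus $g\in C^\beta$ with bounded derivatives, and the same argument applies to $g^{-1}$.

For (ii), let $\delta=\|a\cdot y\circ g-y\|_\infty$. Comparing maxima gives $|a_j-1|\le M\delta$, so $\|y\circ g-y\|_\infty\le C\delta$. By Taylor's theorem, $|y(s)-y(t)|\ge|s-t|/(2M)$ whenever $|s-t|\le M^{-2}$. If $\delta$ is small, the continuous function $|g-\mathrm{id}|$, which starts at zero, therefore cannot reach $M^{-2}$. Hence it is at most $C\delta$. If $\delta$ is not small, use $\|g-\mathrm{id}\|_\infty\le1$. □

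*Proof of Lemma 2.* The interpolation inequality $\|f'\|_\infty^2\le C\|f\|_\infty\|f\|_{C^2}$ shows that $\gamma$ and the $W_i$ are within $C\tau^{1/2}$ of $\mu$ in $C^1(\mathcal T)$. For $\theta=(v,z)$, write $\|\theta\|_\infty=\|v\|_\infty+|z|$ and $\|\theta\|_2=\|v\|_2+|z|$.

*Step (a): a linear decomposition.* Put

$$\Pi=I_p-\frac{\gamma'\mu_0'^{\top}}{\langle\mu_0',\gamma'\rangle},\qquad S=\int_0^1\operatorname{diag}(\mu_0)\,\Pi\,\operatorname{diag}(\gamma)\,dt.$$

If $\gamma$ and $\mu_0$ were both equal to $\mu$, we would have $z^\top Sz=\min_v\|v\mu'+z\cdot\mu\|_2^2\ge|z|^2/M^2$. For small $c_0$ and $\tau$, it follows that $\|S^{-1}\|\le2M^2$ and $\langle\mu_0',\gamma'\rangle\ge3/(4M^2)$. Every bounded $f$ therefore has a unique decomposition $f=v\gamma'+z\cdot\gamma+f^\perp$ with $f^\perp$ normal, namely

$$z=S^{-1}\int_0^1\mu_0\cdot\Pi f\,dt,\qquad v=\frac{\langle\mu_0',f-z\cdot\gamma\rangle}{\langle\mu_0',\gamma'\rangle}. \tag{8}$$

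Write $\Lambda f=(v,z)$. The map $\Lambda$ has norm at most $C$ for both the uniform and the $L^2$ norms.

*Step (b): existence of the residual.* Let $W=W_i$ and $w=W-\gamma$, so that $\|w\|_\infty\le4B\tau$. With $D(v)=\gamma-v\gamma'-\gamma\circ(\mathrm{id}-v)$,

$$R(W,\theta)=v\gamma'+z\cdot\gamma+w+z\cdot w+D(v).$$

Thus $R(W,\theta)$ is normal exactly when $\theta$ is a fixed point of

$$\Xi(\theta)=\theta-\Lambda R(W,\theta)=-\Lambda\{w+z\cdot w+D(v)\}.$$

Pointwise, $|D(v)-D(\tilde v)|\le C\max(|v|,|\tilde v|)\,|v-\tilde v|$. On a ball $\|\theta\|_\infty\le c_1$ of small constant radius, $\Xi$ is therefore $\frac12$-Lipschitz in both norms, and $\|\Xi(0)\|_\infty\le C\tau$. So the ball contains a unique fixed point $\theta(W)$. It satisfies $\|\theta(W)\|_\infty\le C\tau$, and every $\theta$ in the ball satisfies

$$\|\theta-\theta(W)\|_2\le2\|\Lambda R(W,\theta)\|_2. \tag{9}$$

For $(v,z)=\theta(W)$, the number $v(t)$ solves the scalar equation

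$$\big\langle\mu_0'(t),\,(1+z)\cdot W(t)-\gamma(t-v)\big\rangle=0. \tag{10}$$

For small $c_1$, the derivative of the left side in $v$ is at least $1/(2M^2)$ on $|v|\le c_1$. Since $\mu_0\in C^{\beta+1}$, the implicit function theorem gives $\|v\|_{C^\beta}\le C$. Evaluating (10) at the endpoints also gives

$$|v(e)|\le C\,|F_\gamma(W)(e)|,\qquad e=0,1. \tag{11}$$

*Step (c): proof of (i).* Replace $D(v)$ by its Taylor polynomial of degree $\beta-1$ in $v$, which changes it by at most $C|v|^\beta$. Iterate the resulting version of $\Xi$, starting from $\theta^{(0)}=0$. Then

$$\|\theta^{(j+1)}-\theta(W)\|_\infty\le C\tau\|\theta^{(j)}-\theta(W)\|_\infty+C\tau^\beta,$$

so $\theta^{(\beta-1)}$ is within $C\tau^\beta$ of $\theta(W)$. With $\chi$ the indicator of $(0,1)$,

$$F_\gamma(W)=\chi v\gamma'+z\cdot\gamma+w+z\cdot w+D(\chi v).$$

Substitute $\theta^{(\beta-1)}$ and the Taylor polynomial of $D$ into this formula, and discard terms of degree at least $\beta$ in $w$. The total error is at most $C\tau^\beta$. By (8), the remaining terms are built from $w$ by a bounded number of sums, pointwise products, multiplications by bounded functions, and integrations. These operations preserve sums of maps of the form (7). Let $P_{\gamma,k}$ collect the terms of degree $k$, with their factors of $w$ numbered in any fixed order.

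*Step (d): proof of (ii).* Let $(v,z)=\theta(W_i)$. By interpolation, $\|v'\|_\infty\le C\tau^{1/2}\le1/4$. At each endpoint $e$, subtract from $v$ the linear ramp that equals $v(e)$ at $e$ and vanishes beyond distance $4|v(e)|$. The resulting function $\tilde v$ vanishes at $0$ and $1$ and has slopes in $[-1/2,1/2]$, so $g=\mathrm{id}-\tilde v\in\mathcal W$. By (11) and $\tau\le b$,

$$\|\tilde v-v\|_2^2\le C\big(|v(0)|^3+|v(1)|^3\big)\le C\|F_\gamma(W_i)\|_b^2.$$

Hence $\|(1+z)\cdot W_i-\gamma\circ g\|_2\le C\|F_\gamma(W_i)\|_b$. Undoing $a_i$ and $h_i$ proves (ii).

*Step (e): proof of (iii).* Under (2), $W_i=a_i^*\cdot W_1\circ g_i$ for some $a_i^*\in(0,\infty)^p$ and $g_i\in\mathcal W$. Since $W_1$ is close to $\mu$ in $C^1$, it belongs to $\mathcal X(C)$. Lemma 1(ii) then gives $|a_i^*-1|+\|g_i-\mathrm{id}\|_\infty\le C\tau$. If $\gamma\in\Gamma$ extends $W_1$, the choice $\theta=(\mathrm{id}-g_i,\,1/a_i^*-1)$ makes $R(W_i,\theta)$ zero. By uniqueness, and because $g_i$ fixes the endpoints, $F_\gamma(W_i)=0$.

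Now let $\gamma\in\Gamma$ be arbitrary. Put $(v_i,z_i)=\theta(W_i)$ and $f=R(W_1,\theta(W_1))$. By Step (b), $\|f\|_{C^\beta}\le C$. Define $\theta^*=(v^*,z^*)$ by

$$\mathrm{id}-v^*=(\mathrm{id}-v_1)\circ g_i,\qquad1+z^*=(1+z_1)/a_i^*.$$

Then $\|\theta^*\|_\infty\le C\tau$ and $R(W_i,\theta^*)=f\circ g_i$. Bounding $|f(g_i(t))-f(t)|$ by the integral of $|f'|$ over a $C\tau$-neighborhood of $t$ gives $\|f\circ g_i-f\|_2\le C\tau\|f'\|_2$. Since $\Lambda f=0$, inequality (9) yields

$$\|\theta^*-\theta(W_i)\|_2\le C\tau\|f'\|_2.$$

The map $\theta\mapsto R(W_i,\theta)$ is Lipschitz in $L^2$. At an endpoint $e$,

$$F_\gamma(W_i)(e)-F_\gamma(W_1)(e)=a_i^*\cdot(z_i-z^*)\cdot W_1(e).$$

Combining these facts with the Gagliardo–Nirenberg inequality $\|f'\|_2\le C\|f\|_2^{1-1/\beta}\|f\|_{C^\beta}^{1/\beta}$ and Young's inequality, we obtain

$$\|F_\gamma(W_i)-F_\gamma(W_1)\|_b\le C\tau\|f\|_2^{1-1/\beta}\le\tfrac12\|F_\gamma(W_1)\|_b+C\tau^\beta.$$

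Averaging over $i$ bounds $\|F_\gamma(W_1)\|_b$ as claimed. The same display then bounds every other residual. □

*Proof of Theorem 1.* At $n=m^{2\beta}$, the first two terms of the rate are smaller than the third. Discarding subjects therefore loses only a constant, and it suffices to prove power when $V\ge C\rho^2$. We will use the inequalities

$$mb^2\ge1,\qquad n^{-1}\le\rho^2,\qquad(nm^2b)^{-1}\le\rho^4,\qquad\tau^\beta\le\rho. \tag{12}$$

*Step (a): the smoothers.* A smoother at scale $u$ reproduces polynomials of degree $\beta-1$. For large $m$, it uses $\mathcal O(mu)$ weights of size $\mathcal O(1/(mu))$. Its bias is thus at most $Cu^\beta$, and its normalized polynomial coefficients have sub-Gaussian errors with variance parameter $C/(mu)$. A union bound over subjects and cells shows that, for large $C_1$, the event

$$E_0=\{\max_i\|\tilde X_i-X_i\|_\infty\le\tau\}$$

has probability at least $1-\alpha/4$.

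In Steps (b)–(d) we condition on the curves and the pilot data, and assume that $E_0$ occurs and Step 1 succeeds. Then $\|W_i-\mu\|_\infty\le2B\tau$, so Lemma 2 applies. Write

$$\hat W_i^{(l,q)}=W_i+r_i^{(l,q)}+\xi_i^{(l,q)},$$

where the biases $r$ are deterministic with $\|r\|_\infty\le C\rho$, and the errors $\xi$ are independent and centered. Each $\xi$ satisfies

$$E|\xi(t)|^2\le\frac C{mb},\qquad E\|\xi\|_\infty^2\le\frac C{mb^2}\le C,\qquad E\langle\xi,f\rangle_b^2\le\frac Cm\|f\|_b^2. \tag{13}$$

The second bound follows by summing over cells. For the third, the cells contribute independently, and each has $E\int_{\text{cell}}|\xi|^2\le C/m$. The endpoint terms follow from the first bound.

*Step (b): bias and variance of the residuals.* By multilinearity, independence, and Lemma 2(i),

$$\|E\hat F^{(l)}_{i\gamma}-F_\gamma(W_i)\|_\infty\le C\rho. \tag{14}$$

The centered part $\zeta=\hat F^{(l)}_{i\gamma}-E\hat F^{(l)}_{i\gamma}$ is a bounded number of terms $P_{\gamma,k}(f_1,\dots,f_k)$. In each term, at least one argument $f_q$ is an error $\xi$. The remaining arguments are independent errors or bounded deterministic functions. The form (7) gives

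$$\|P_{\gamma,k}(f_1,\dots,f_k)\|_b\le C\|f_q\|_b\prod_{q'\ne q}\|f_{q'}\|_\infty.$$

Given the other arguments, each term is therefore a bounded linear operator applied to $f_q$. Applying (13),

$$E\langle\zeta,f\rangle_b^2\le\frac Cm\|f\|_b^2,\qquad E\|\zeta\|_b^2\le\frac C{mb}. \tag{15}$$

*Step (c): uniformity in the template.* In (6), split each argument as $\xi_i+(W_i+r_i-\mu)+(\mu-\gamma)$ and expand. Absorb all factors $\mu-\gamma$ into the bounded functions $g_r$ of (7). Each coordinate of $n^{-1}\sum_i(\hat F^{(1)}_{i\gamma}-E\hat F^{(1)}_{i\gamma})$ then becomes a bounded number of terms

$$g_0(t)\int\cdots\int g_1(u_1)\cdots g_\nu(u_\nu)\,Z(t,u_1,\dots,u_\nu)\,du_1\cdots du_\nu.$$

Here $Z$ is an average over $i$ of products of coordinates of $\xi_i^{(1,q)}$ and $W_i+r_i^{(1,q)}-\mu$. Each index $q$ is used at most once, and at least one factor is an error.

The possible functions $Z$ form a list of bounded length that does not depend on $\gamma$. Each is an average of independent centered variables, so $EZ^2\le C/(nmb)\le C\rho^2$ at every point. By the Cauchy–Schwarz and Markov inequalities and (14), with probability at least $1-\alpha/4$,

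$$\sup_{\gamma\in\Gamma}\Big\|\frac1n\sum_{i=1}^n\big\{\hat F^{(1)}_{i\gamma}-F_\gamma(W_i)\big\}\Big\|_b\le C\rho. \tag{16}$$

*Step (d): the statistic.* Condition also on the subgrids with $l=1$, which fixes $\hat\gamma$. Let $Q^2=n^{-1}\sum_i\|F_{\hat\gamma}(W_i)\|_b^2$. The summands of $T$ are independent, as are the two factors in each summand. Thus (14) and (15) give

$$|ET-Q^2|\le C(Q\rho+\rho^2),\qquad\operatorname{Var}T\le C\Big(\frac{Q^2+\rho^2}{nm}+\frac1{nm^2b}\Big).$$

By (12) and Chebyshev's inequality, with probability at least $1-\alpha/4$,

$$|T-Q^2|\le C(Q\rho+\rho^2). \tag{17}$$

*Step (e): level.* Suppose (2) holds and $E_0$ occurs. By Lemma 1(i), Step 1 has a solution with $\mu=X_1$, so it does not reject. For whichever solution is chosen, Lemma 2(iii) supplies a template with zero residuals. By (16) and Step 3,

$$\Big\|\frac1n\sum_iF_{\hat\gamma}(W_i)\Big\|_b\le C\rho.$$

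Lemma 2(iii) now gives $Q\le C\rho$, and (17) gives $T\le C\rho^2$. Take $C_3$ to be this last constant. The test then rejects with probability at most $3\alpha/4$.

*Step (f): power.* Put

$$\Delta=E\,d_L^2(X_1,X_2),\qquad U=\frac1{n(n-1)}\sum_{i\ne i'}d_L^2(X_i,X_{i'}).$$

The kernel is nonnegative and bounded by $4M^2$, so $\operatorname{Var}U\le C\Delta/n$. If $V\ge C_4\rho^2$ with $C_4$ large, then $\Delta\ge V\ge C_4/n$ by (5) and (12). Hence $U\ge\Delta/2\ge C_4\rho^2/2$ with probability at least $1-\alpha/4$.

On the other hand, suppose $E_0$ and (17) hold and the test accepts. Then $Q\le C\rho$. Lemma 2(ii), inequality (4) with $2B$ in place of $L$, and $L\ge4B^2$ give $U\le CQ^2\le C\rho^2$. For large $C_4$ the two bounds on $U$ are incompatible. The test therefore accepts with probability at most $3\alpha/4$. □

*Proof of Theorem 2.* Constants may now depend on $\gamma^0$ and $\kappa$. We treat each of the three terms separately and use the construction for the largest. In each case it suffices to bound the total variation distance between the two data distributions by $\alpha$.

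Choose a closed interval $I\subset(0,1)$ on which $(\gamma_1^0)'$ and $(\gamma_2^0)'$ do not vanish. Let $e_j$ be the coordinate vectors. For smooth $w$ supported in $I$ with $|w|\le1$, put

$$y_w=\gamma^0+\delta we_2.$$

If $\delta\|w'\|_\infty$ is small, then $\gamma_2^0+\delta w$ is monotone on $I$ and agrees with $\gamma^0_2$ at the ends of $I$. It is therefore a warp of $\gamma_2^0$, and $y_w$ has the form $(\lambda\circ G_j)_j$. Also, every curve within $1/M$ of $\gamma^0$ in $C^\beta$ belongs to $\mathcal X(M)$.

*Step (a): oscillations cannot be aligned away.* Fix $L'\ge1$ and $c_*>0$, and let $s=w-\tilde w$ satisfy $\|s\|_2\ge c_*$. We claim that

$$d_{L'}(y_w,y_{\tilde w})\ge c\,\delta \tag{18}$$

as soon as $\delta$, $\delta\|w'\|_\infty$, $\delta\|\tilde w'\|_\infty$, and $\sup_t|\int_0^ts|$ are small enough. Below, $o(1)$ refers to these four quantities tending to zero.

Let $(a,h)$ attain the minimum, and put $f=a\cdot y_{\tilde w}\circ h-y_w$. Then $\|f\|_2\le2\delta$ and $f$ has a bounded Lipschitz constant, so $\|f\|_\infty=o(1)$. By Lemma 1(ii), $z=a-1$ and $v=h-\mathrm{id}$ are uniformly $o(1)$. Pointwise,

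$$f=v(\gamma^0)'+z\cdot\gamma^0-\delta se_2+o(1)\,(|v|+|z|).$$

Assumption (X2) now gives $\|v\|_2+|z|\le C\delta$, so the last term is $o(\delta)$ in $L^2$.

Take the $L^2$ inner product of $f$ with $s\{(\gamma_1^0)'e_2-(\gamma_2^0)'e_1\}$. The term containing $v$ contributes zero. The term containing $z$ contributes $o(\delta)$, by integration by parts. The third term contributes $\delta|\int(\gamma_1^0)'s^2|\ge c\delta\|s\|_2^2$ in absolute value. The Cauchy–Schwarz inequality proves (18).

*Step (b): the second term.* We may assume $n\le m^{2\beta}$, since otherwise the third term is larger for large $m$. Set $\eta=(nm^2)^{-1/(4\beta+1)}$, so that $m\eta\ge1$, and set $\delta=\epsilon\eta^\beta$ for a small constant $\epsilon$.

Place $K\asymp1/\eta$ disjoint intervals of radius $\eta$ in $I$, with centers $u_r$. Let $\psi\ne0$ be smooth and odd, supported in $(-1,1)$, with $|\psi|\le1$. Under the null, let $X=\gamma^0$. Under the alternative, let $X=y_w$ with

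$$w(t)=\sum_{r=1}^K\omega_r\,\psi\Big(\frac{t-u_r}\eta\Big),$$

where the $\omega_r$ are independent fair signs. These curves are within $C\epsilon$ of $\gamma^0$ in $C^\beta$. With probability at least $1/2$, two independent draws differ in at least half of their signs. Hence (18) and (5)give $V\ge c\delta^2$.

On interval $r$, the squared norm of the mean shift, divided by $\sigma^2$, is some $q_r\le C\delta^2m\eta$. The chi-square divergence between the two data distributions satisfies

$$1+\chi^2=\prod_{r=1}^K\cosh(q_r)^n\le\exp\big(Cnm^2\delta^4\eta\big)=\exp(C\epsilon^4).$$

For small $\epsilon$, the total variation distance is at most $\alpha$.

*Step (c): the first term.* Fix, independently of $n$ and $m$, two curves $y,\tilde y$ as in Step (b) with $d_{L^2}(y,\tilde y)>0$. Under the null, let $X=y$. Under the alternative, replace $y$ by $\tilde y$ with probability $\alpha/n$. Then (5) gives $V\ge c/n$, and the total variation distance is at most $\alpha$.

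*Step (d): two separable populations.* For the third term, take a small constant $\epsilon$ and set

$$\ell=m^{-1/(2\beta+1)},\qquad N=\lceil\log m\rceil,\qquad\eta=\epsilon\ell^\beta/N,\qquad\delta=\epsilon\eta^\beta.$$

Thus $\delta\asymp m^{-\beta^2/(2\beta+1)}(\log m)^{-\beta}$. Place $K\asymp1/\ell$ disjoint blocks of radius $\ell$ in $I$, with centers $u_r$. Let $\varphi$ be smooth and even, with values in $[0,1]$, supported in $(-1,1)$ and equal to one on $[-1/2,1/2]$. Define

$$w(u)=\sum_{r=1}^K\varphi\Big(\frac{4(u-u_r)}\ell\Big)\sin\frac{\pi(u-u_r)}\eta,\qquad H(t)=t+\eta\sum_{r=1}^KJ_r\,\varphi\Big(\frac{t-u_r}\ell\Big).$$

Under the law $P_+$, let $X=y_w\circ H$, where the $J_r$ are independent $\mathrm{Binomial}(N,1/2)$ variables conditioned to be even. Under $P_-$, let $X=y_{-w}\circ H$, with the $J_r$ conditioned to be odd. Both $\delta w$ and $H-\mathrm{id}$ have $C^\beta$ norm at most $C\epsilon$. So both laws are separable and are concentrated on $\mathcal X(M)$.

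We test $P_+$ against $(P_++P_-)/2$. Under the mixture, two independent subjects have opposite types with probability $1/2$. All clocks have slopes in $[1/2,2]$, so the $d_{L^2}$ distance between such subjects is at least $c\,d_{4L^2}(y_{\pm w},y_{\mp w})$. We have $\|w\|_2\ge c$, and $w$ integrates to zero on each block. Hence (18) and (5) give $V\ge c\delta^2$.

*Step (e): the populations are indistinguishable.* Consider block $r$, and put $\xi=\eta J_r\le\epsilon\ell^\beta$. Wherever $w\circ H\ne0$ in this block, $H(t)=t+\xi$. This shift multiplies the sine by $(-1)^{J_r}$, which cancels the sign of the ripple. Under *both* laws, the curve on the block is therefore

$$f_\xi(t)=\gamma^0\Big(t+\xi\varphi\Big(\frac{t-u_r}\ell\Big)\Big)+\delta\,\varphi\Big(\frac{4(t+\xi-u_r)}\ell\Big)\sin\frac{\pi(t-u_r)}\eta\;e_2.$$

Only the distribution of $\xi$ differs. Its moments of order less than $N$ agree under the two laws, because $\sum_{J=0}^N(-1)^J\binom NJJ^k=0$ for $k<N$.

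Regard $f_\xi$ as defined by this formula for all $\xi\in[0,\epsilon\ell^\beta]$. Then $|\partial_\xi f_\xi|\le C$, and $|\partial_\xi^jf_\xi|\le C_j\ell^{-j}$ for each $j$. Let $\vartheta(\xi)$ be the vector of values of $(f_\xi-f_0)/\sigma$ at the design points in the block. For small $\epsilon$,

$$|\vartheta(\xi)|^2\le Cm\ell\,(\epsilon\ell^\beta)^2=C\epsilon^2\le1/4.$$

Let $\tilde\vartheta$ be the Taylor polynomial of $\vartheta$ at zero of a fixed degree $k_0$. Since $\xi/\ell\le\ell$, we can choose $k_0$ so that, for large $m$,

$$|\vartheta(\xi)-\tilde\vartheta(\xi)|\le C_{k_0}\sqrt m\,\ell^{k_0+1}\le m^{-\kappa-2}.$$

Replacing $\vartheta$ by $\tilde\vartheta$ changes each block distribution by at most $m^{-\kappa-2}$ in total variation, and $|\tilde\vartheta|\le1$.

Let $p_\pm$ be the resulting mixtures of the densities $p_{\tilde\vartheta}$ of $N(\tilde\vartheta,I)$, and let $p_0$ be the standard normal density. The identity $\int p_\vartheta p_{\vartheta'}/p_0=\exp\langle\vartheta,\vartheta'\rangle$ gives

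$$\Big(\int|p_+-p_-|\Big)^2\le\int\frac{(p_+-p_-)^2}{p_0}=\sum_{k\ge0}\frac{\big|E_+\tilde\vartheta^{\otimes k}-E_-\tilde\vartheta^{\otimes k}\big|^2}{k!}\le\sum_{k\ge N/k_0}\frac4{k!}.$$

The last step holds because $\tilde\vartheta^{\otimes k}$ is a polynomial in $\xi$ of degree at most $kk_0$. Since $N\ge\log m$, the final sum decays faster than every power of $m$.

Under each of $P_+$ and $P_-$, the blocks are independent, and outside the blocks the curves equal $\gamma^0$. Summing over $K$ blocks and $n\le m^\kappa$ subjects, the total variation distance between the data distributions under $P_+$ and $(P_++P_-)/2$ is at most $CnKm^{-\kappa-2}$. This tends to zero. □

*Proof of Corollary 1.* Since $1-\alpha>2\alpha$, Theorems 1 and 2 bound $\rho^*$ from above and below. The first two terms of (3) are equal at $n=m^{\kappa_1}$, and the last two are equal at $n=m^{\kappa_2}$. Moreover,

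$$\kappa_2-\kappa_1=\frac{(4\beta+1)(\beta-2)}{2\beta+1}\ge0.$$

This gives the three regimes. If $\kappa<\kappa_2$, the second term exceeds the third by a power of $m$, which absorbs the logarithms.

The second term is $\mathcal O(n^{-1/2})$ exactly when $n\lesssim m^{\kappa_1}$. For $\beta\ge3$ we have $\kappa_1<\kappa_2$, so this condition also controls the third term. For $\beta=2$, the condition $m\gtrsim n^{5/8}\log n$ gives $(\log m/m)^{4/5}=\mathcal O(n^{-1/2})$. □
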